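# Completing Every Large Low-Rank Submatrix of a Bounded Rating Matrix Without Finding It

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommender systems pool information among users who agree on some set of items. Neither the users nor the items are known, and the remaining ratings may have no useful structure. We show that such a group can be served without being located. Let an arbitrary bounded $n\times m$ matrix be observed through independent bounded ratings, each revealed with probability $\pi$. For each fixed $k$, we construct one polynomial-time estimator whose mean absolute error is, with high probability, $\widetilde O\big(\sqrt{(n+m)/(\pi n_0m_0)}\big)$ simultaneously on all $n_0\times m_0$ submatrices of rank at most $k$. On submatrices of any rank $r$, its mean squared error is $\widetilde O\big(\sqrt{r(n+m)/(\pi n_0m_0)}\big)$. Both bounds extend to approximate low rank. The first is minimax up to logarithms when $\max(n_0,m_0)$ is of order $n+m$. For $m=n$, $n_0=m_0=\lceil n^\kappa\rceil$ and fixed $\pi$, its exponent is optimal in polynomial time under the planted clique hypothesis, although an inefficient estimator can replace $n+m$ by $n_0+m_0$.

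## 1 Introduction

Matrix completion is the statistical problem behind a recommender system. A small fraction of the ratings that users would give to items is recorded with noise, and the rest must be predicted. Prediction is possible only where the ratings have some structure.

Two families of methods supply that structure. Matrix factorization treats the whole matrix as approximately low rank (Candès and Recht, 2009; Koltchinskii et al., 2011; Chatterjee, 2015). Neighborhood methods compare rows and columns and average over similar ones (Song et al., 2016; Borgs et al., 2017; Sadhukhan et al., 2024). Zhang and Qiu (2025) observe that factorization can miss local patterns, while neighborhood methods suffer from a shortage of overlapping ratings. Their radial neighborhood estimator therefore pools direct and indirect neighbors, weighted by estimated row and column distances. It still assumes global low rank, and it still computes distances from overlaps.

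A fully local theory faces two difficulties. First, users who agree about a few genres may disagree about everything else, so their rows need not be close. Second, one cannot simply search for the groups, since finding the largest all-ones submatrix of a binary matrix is already NP-hard (Peeters, 2003). We therefore ask whether one efficient estimator can be accurate on *every* large low-rank submatrix, whatever the other entries are.

We answer this question with the *spectral calibration estimator* (SCE), which estimates no distances and selects no submatrix. There are three main results.

1. For fixed rank, SCE has mean absolute error $\widetilde O\big(\sqrt{(n+m)/(\pi n_0m_0)}\big)$ on all $n_0\times m_0$ submatrices of that rank at once (Theorem 1).
2. For unrestricted rank $r$, it is consistent on every submatrix with $\pi n_0m_0\gg r(n+m)\log(n+m)$, in time that does not depend on $r$ (Theorem 2). Both results extend to unknown, unequal observation probabilities.
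3. The first rate is minimax up to logarithms when one side of the submatrix is of order $n+m$. For smaller square submatrices of a square matrix and fixed $\pi$, a faster rate exists, but improving the exponent in polynomial time would refute the planted clique hypothesis (Theorems 3 and 4).

For example, take $m=n$ and $\pi=n^{-0.7}$, and surround a rank-one submatrix of side $n^{0.9}$ by random signs. No two rows are close, and a typical pair of users has no rated item in common. SCE has mean absolute error $\widetilde O(n^{-0.05})$ on the submatrix. The bound is unchanged if the signs are replaced by any other values in $[-1,1]$.

Section 2 gives the model, the estimator and related methods. Section 3 states the theoretical results, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2 Method

### 2.1 Latent factors on a block

Let $\mathbf Z=(z_{u,i})\in[-1,1]^{n\times m}$ be a fixed matrix of scores, and put $N=n+m$. For a cell $e=(u,i)$, the rating $a_e$ is observed when $\delta_e=1$.

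**Assumption 1.** The ratings are independent, take values in $[-1,1]$, and satisfy $\mathbb E a_e=z_e$.

**Assumption 2.** The indicators $\delta_e\sim\mathrm{Bernoulli}(\pi_e)$ are independent of each other and of the ratings. A number $\pi\in(0,1]$ with $\pi_e\le\pi$ for all $e$ is known.

Nothing else is assumed about $\mathbf Z$. The noise distributions and the $\pi_e$ are unknown and may depend on $\mathbf Z$. Sampling is *uniform* if $\pi_e=\pi$ for all $e$.

A *block* is a nonempty set $B=V\times J$ with $V\subseteq[n]$ and $J\subseteq[m]$. Its rows and columns need not be consecutive. Put $\omega_e=\pi_e/\pi$ and $\omega_B=\min_{e\in B}\omega_e$. The distance of $B$ from a model with $k$ latent factors is

$$
\rho_k(B)=\min_{\operatorname{rank}\mathbf H\le k}\Big\{\frac1{|B|}\sum_{e\in B}(h_e-z_e)^2\Big\}^{1/2}.
$$

The truncated singular value decomposition attains this minimum and satisfies $\|\mathbf H\|_F\le\sqrt{|B|}\le N$. We measure the error of an estimate $\widehat{\mathbf Z}$ by

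$$
\mathrm{MAE}(B)=\frac1{|B|}\sum_{e\in B}|\hat z_e-z_e|,\qquad
\mathrm{MSE}(B)=\frac1{|B|}\sum_{e\in B}(\hat z_e-z_e)^2 .
$$

We write $\|\cdot\|$ and $\|\cdot\|_*$ for the operator and nuclear norms, and $\operatorname{clip}$ for projection onto $[-1,1]$. The letter $C$ denotes absolute constants, and $\widetilde O$ hides powers of $\log N$.

### 2.2 Approximation from anchors

Fix an integer $1\le k\le N$. The estimator visits the cells row by row, from left to right, and predicts each one before reading its rating. Earlier predictions can therefore be used in later ones.

An *anchor pair* consists of sets $P\subseteq[n]$ and $Q\subseteq[m]$, possibly empty, each of size at most $k$. It *precedes* $(u,i)$ if all elements of $P$ are smaller than $u$ and all elements of $Q$ are smaller than $i$. In that case define, with a fixed rule for ties,

$$
\hat\alpha^{u}\in\mathop{\arg\min}_{\alpha\in[-2,2]^P}\ \sum_{j\in Q}\Big|\hat z_{u,j}-\sum_{v\in P}\alpha_v\hat z_{v,j}\Big|,
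\qquad
f^{P,Q}_{u,i}=\sum_{v\in P}\hat\alpha^u_v\,\hat z_{v,i}. \tag{1}
$$

Only earlier cells appear in (1). Since $\hat\alpha^u$ does not depend on $i$, the matrix $(f_e^{P,Q})$ has rank at most $k$.

As a toy example, let $P=\{v\}$ and $Q=\{j\}$. If $\hat z_{u,j}/\hat z_{v,j}\in[-2,2]$, then (1) fills in

$$
\begin{pmatrix}\hat z_{v,j}&\hat z_{v,i}\\ \hat z_{u,j}&?\end{pmatrix}
\quad\text{by}\quad \frac{\hat z_{u,j}\,\hat z_{v,i}}{\hat z_{v,j}} .
$$

This uses two direct neighbors of $(u,i)$ and one indirect neighbor. All three are predictions, so they exist whether or not the ratings were observed. The constraint on $\alpha$ makes the construction stable without any condition on singular values.

**Proposition 1.** Let $(P,Q)$ precede $(u,i)$, let $\mathbf H$ be a real matrix, and put $\Delta_e=\hat z_e-h_e$. Suppose that some $\alpha\in[-2,2]^P$ and $\beta\in[-2,2]^Q$ satisfy

$$
\Big|h_{u,j}-\sum_{v\in P}\alpha_vh_{v,j}\Big|\le\eta\ \ (j\in Q),\qquad
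\Big|h_{v,i}-\sum_{j\in Q}\beta_jh_{v,j}\Big|\le\eta\ \ (v\in P\cup\{u\}).
$$

Then

$$
|f^{P,Q}_{u,i}-h_{u,i}|\le 2\sum_{v\in P}|\Delta_{v,i}|+4\sum_{j\in Q}|\Delta_{u,j}|+8\sum_{e\in P\times Q}|\Delta_e|+(4k+1)\eta .
$$

### 2.3 Spectral calibration estimator

Set

$$
\ell=\lceil k\log_2(2N^2)\rceil,\qquad K=2^{17}k\ell,
$$

and let $\mathcal T$ be the set of integer powers of two in $[1/N,8K]$.

A *test* $\phi$ assigns to each cell a function $\phi_e:[-1,1]\to[-1,1]$ determined by earlier predictions. Our family $\Phi$ contains the two tests $\phi_e(p)=1$ and $\phi_e(p)=p$. For every anchor pair and every $t\in\mathcal T$, it also contains

$$
\phi^{P,Q,t}_e(p)=
\begin{cases}
\operatorname{clip}\big((p-f_e^{P,Q})/t\big),&\text{if }(P,Q)\text{ precedes }e,\\
0,&\text{otherwise.}
\end{cases}
$$

Define

$$
L=\log(N^3|\Phi|),\qquad \theta=\min\Big\{\frac14,\sqrt{\frac{L}{N\pi}}\Big\},\qquad \tau=13\sqrt{\frac{NL}{\pi}} .
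$$

Since $|\Phi|\le2+N^{2k}|\mathcal T|$, we have $L\le Ck\log N$.

For $e=(u,i)$, let $\mathbf D_e$ be the $N\times N$ matrix with ones at $(u,n+i)$ and $(n+i,u)$ and zeros elsewhere. SCE stores a symmetric matrix $\mathbf M_\phi$ for each test, initially zero. At cell $e$ it takes three steps.

1. Form $G_e(p)=\sum_{\phi\in\Phi}[\exp(\mathbf M_\phi)]_{u,n+i}\,\phi_e(p)$.
2. If $G_e(1)\ge0$, predict $\hat z_e=1$. Otherwise, if $G_e(-1)\le0$, predict $\hat z_e=-1$. Otherwise let $\hat z_e$ be a zero of the continuous function $G_e$.
3. If $\delta_e=1$, put $s_\phi=\theta\,\phi_e(\hat z_e)(a_e-\hat z_e)$ and add $s_\phi\mathbf D_e-s_\phi^2\mathbf D_e^2$ to each $\mathbf M_\phi$.

Step 2 guarantees that

$$
G_e(\hat z_e)(a-\hat z_e)\le0\quad\text{for every }a\in[-1,1]. \tag{2}
$$

The function $G_e$ is piecewise linear and (1) is a linear program, so the running time is $N^{2k+O(1)}$. The next proposition says that the errors are nearly uncorrelated with every test on every block.

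**Proposition 2.** Under Assumptions 1 and 2, there is an event $\mathcal G$ of probability at least $1-2N^{-2}$ on which

$$
\Big|\sum_{e\in B}\omega_e\,w_e\,\phi_e(\hat z_e)(\hat z_e-z_e)\Big|\le\tau\|\mathbf W\|_* \tag{3}
$$

for every $\phi\in\Phi$, every block $B$ and every real matrix $\mathbf W=(w_e)_{e\in B}$.

### 2.4 Related methods

Lee et al. (2013) fit low-rank models locally, with locality defined by a chosen metric. Ruchansky et al. (2017) pose the problem closest to ours. Their method first searches for low-rank submatrices and then completes them. Submatrix localization (Cai et al., 2017) assumes a background of pure noise, and partial matrix completion (Hazan et al., 2022) assumes that the whole matrix has low complexity. Steinhardt et al. (2016) and work on list-decodable estimation (Diakonikolas et al., 2020) allow arbitrary outlying rows, but the good rows are structured on all columns. We know of no earlier polynomial-time estimator attaining the rate of Theorem 1 when both index sets are hidden and the other entries are arbitrary.

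Several ingredients of SCE are established.

- Rule (2) is defensive forecasting (Vovk et al., 2005). Matrix exponential potentials were used for online matrix prediction by Hazan et al. (2012) and Foster et al. (2018). Christiano (2014) treats the related problem of competing with hidden labelings from a finite alphabet.
- Property (3) is a form of multicalibration (Hébert-Johnson et al., 2018). The deduction of Theorem 2 from it follows the idea of omniprediction (Gopalan et al., 2022).
- Formula (1) is a constrained skeleton approximation (Goreinov et al., 1997), similar to the anchor regression of Agarwal et al. (2023). Lemma 1 uses the volume argument for barycentric spanners (Awerbuch and Kleinberg, 2004).
- Theorem 3(a) applies specialist aggregation (Freund et al., 1997). Theorem 4 adapts the Gaussianization and rotation reductions of Ma and Wu (2015) and Brennan et al. (2018).

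The main new step is to calibrate the estimator against low-rank extrapolations of *its own predictions*, and to show that this forces the error on the worst block to be small.

## 3 Theoretical results

We begin with three lemmas. Lemma 1 shows that, in any order, almost all rows of a low-rank matrix are close to bounded combinations of a few earlier rows. Lemma 2 concludes that if the predictions have average error $\mu$ on a low-rank block, then anchors approximate most of the block to within $K\mu$ in every cell. Lemma 3 shows that SCE improves on any such approximation.

**Lemma 1.** Consider a finite sequence of vectors of Euclidean norm at most $N$ that span a space of dimension at most $k$. One can mark at most $\ell$ of them and divide the rest into at most $\ell+1$ groups with the following property. For each group there are at most $k$ marked vectors, all earlier than its members, such that each member is within distance $1/N$ of a combination of them with coefficients in $[-2,2]$.

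**Lemma 2.** Let $B=V\times J$ with $|V|,|J|\ge48\ell$. Let $\mathbf H$ be a matrix on $B$ of rank at most $k$ with $\|\mathbf H\|_F\le N$. Suppose that $\mu\ge1/N$ and $\sum_{e\in B}|\hat z_e-h_e|\le2\mu|B|$. After deleting at most $|V|/16$ rows and $|J|/16$ columns, one can partition the remainder into at most $(\ell+1)^2$ blocks. Each has an anchor pair $(P,Q)$ that precedes its cells and satisfies $|f_e^{P,Q}-h_e|\le K\mu$ on them.

**Lemma 3.** Suppose that $\mathcal G$ holds. Let $(P,Q)$ precede the cells of a block $B$, and let $\mathbf H$ have rank at most $k$ on $B$. If $t\in\mathcal T$ and $|f^{P,Q}_e-h_e|\le t/2$ on $B$, then, with $\Delta_e=\hat z_e-h_e$,

$$
\sum_{e\in B}\omega_e|\Delta_e|\min\{|\Delta_e|,t/2\}\le\sum_{e\in B}(h_e-z_e)^2+4\sqrt k\,t\,\tau\sqrt{|B|}.
$$

Take $t$ of order $K\mu$ in Lemma 3. The left side is then at least quadratic in the average error, whereas the last term is linear in it. This gives the main theorem.

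**Theorem 1.** Under Assumptions 1 and 2, with probability at least $1-2N^{-2}$, SCE satisfies

$$
\mathrm{MAE}(B)\le\frac{8\rho_k(B)}{\sqrt{\omega_B}}+\frac{Ck^4\log^{5/2}N}{\omega_B}\sqrt{\frac{N}{\pi|B|}}
$$

simultaneously for all blocks $B$ with $\omega_B>0$.

In particular, the bound covers every neighborhood in every latent representation of the scores.

**Corollary 1.** Let sampling be uniform and let the event of Theorem 1 hold. Suppose that $z_{u,i}=g(\mathbf x_u,\mathbf y_i)$ on $B=V\times J$, where the $\mathbf x_u$ with $u\in V$ lie in a ball of radius $R$ in $\mathbb R^d$. Suppose that each $g(\cdot,\mathbf y_i)$ with $i\in J$ is within $\Lambda R^{p+1}$ of a polynomial of degree at most $p$ on that ball. If $k\ge\binom{d+p}{p}$, then

$$
\mathrm{MAE}(B)\le8\Lambda R^{p+1}+Ck^4\log^{5/2}N\sqrt{N/(\pi|B|)} .
$$

Indeed, the polynomials define a matrix of rank at most $\binom{d+p}{p}$. For a Lipschitz function, the case considered by Zhang and Qiu (2025), one may take $p=0$ and $k=1$ in any latent dimension. Smoothness is needed only on the block.

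The next result covers all ranks and holds already with $k=1$.

**Theorem 2.** Under Assumptions 1 and 2, on the same event, SCE satisfies

$$
\sum_{e\in B}\omega_e(\hat z_e-z_e)^2\le\sum_{e\in B}\omega_e(h_e-z_e)^2+2\tau\big(\sqrt{|B|}+\|\mathbf H\|_*\big)
$$

for every block $B$ and every real matrix $\mathbf H$ on $B$. Consequently, for every $r\ge1$,

$$
\omega_B\,\mathrm{MSE}(B)\le\rho_r(B)^2+C\sqrt{\frac{krN\log N}{\pi|B|}} .
$$

We next determine what is possible without a limit on computation.

**Theorem 3.** Let Assumptions 1 and 2 hold with uniform sampling.

(a) There is an estimator, not claimed to be efficient, such that with probability at least $1-N^{-2}$, for all blocks $B=V\times J$ and all $r\ge1$,

$$
\mathrm{MSE}(B)\le\rho_r(B)^2+\frac{Cr(|V|+|J|)\log N}{\pi|B|}.
$$

(b) Fix $B=V\times J$ and $1\le r\le\min(|V|,|J|)$. For every estimator, even one that knows $B$, there is a model with $\rho_r(B)=0$ and

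$$
\mathbb E\,\mathrm{MAE}(B)\ge\frac18\min\Big\{1,\sqrt{\frac{r}{\pi\min(|V|,|J|)}}\Big\}.
$$

Suppose that one side of the block is of order $N$. Then Theorem 1 is minimax up to logarithms for fixed $k$, and the sampling rate at which Theorem 2 gives consistency is optimal up to one logarithm for every $r$. For smaller blocks, Theorem 1 has $n+m$ where Theorem 3 has $|V|+|J|$. Our last result concerns this gap.

The *planted clique hypothesis* compares $G(n',1/2)$ with the same graph after a clique is planted on a random set, which contains each vertex independently with probability $(n')^{-1/2-\varepsilon}$. It states that for every fixed $\varepsilon\in(0,1/2)$, no randomized polynomial-time test distinguishes the two with error tending to zero.

**Theorem 4.** Assume the planted clique hypothesis. Fix $\pi\in(0,1]$, $\kappa\in(0,1)$ and $\varepsilon>0$, and let $m=n$ with uniform sampling. No randomized polynomial-time estimator satisfies

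$$
\mathbb E\,\mathrm{MAE}(B)\le n^{-\max(\kappa-1/2,\,0)-\varepsilon}
$$

for all large $n$, all models obeying Assumption 1, and all $\lceil n^\kappa\rceil\times\lceil n^\kappa\rceil$ blocks with $\rho_1(B)=0$.

In this setting, for fixed rank and up to factors $n^{o(1)}$, the optimal mean absolute error is therefore $n^{-\kappa/2}$. Under the hypothesis, the optimal polynomial-time error is $\min\{1,n^{1/2-\kappa}\}$.

## 4 Discussion

Low rank is useful wherever it occurs on a large enough block. One polynomial-time estimator exploits all such blocks of a fixed rank, without a global model or overlapping ratings.

The results have several limits. Theorem 1 needs time $N^{2k+O(1)}$ and controls absolute error. We have not obtained its rate in root mean squared error, or in polynomial time for growing rank. In those cases we have only the slower bound of Theorem 2. The computational lower bound is proved only for fixed $\pi$. The ratings must be bounded, and missingness may depend on the scores but not on the realized noise. The constants are not tuned, and we report no experiments.

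Finally, all our bounds are averages over a block. This cannot be avoided in general, because an unobserved cell may be the only intersection of two blocks that are otherwise constant with different values.

## 5 Appendix

### 5.1 Proof of Proposition 1

Let $\hat r(\cdot)$ be the objective in (1), and let $r(\cdot)$ be the same function with $h$ in place of $\hat z$. On $[-2,2]^P$ they differ by at most

$$
\chi=\sum_{j\in Q}|\Delta_{u,j}|+2\sum_{e\in P\times Q}|\Delta_e| .
$$

Hence $r(\hat\alpha^u)\le r(\alpha)+2\chi\le k\eta+2\chi$. Expanding column $i$ with the coefficients $\beta$ gives

$$
\Big|h_{u,i}-\sum_{v\in P}\hat\alpha_v^uh_{v,i}\Big|\le2r(\hat\alpha^u)+(2k+1)\eta\le4\chi+(4k+1)\eta .
$$

Replacing $h_{v,i}$ by $\hat z_{v,i}$ adds at most $2\sum_{v\in P}|\Delta_{v,i}|$. ∎

### 5.2 Proof of Proposition 2

Let $\mathbf R_\phi$ and $\mathbf S_\phi$ be the $n\times m$ matrices with respective entries

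$$
\omega_e\phi_e(\hat z_e)(z_e-\hat z_e)\qquad\text{and}\qquad\delta_e\phi_e(\hat z_e)(a_e-\hat z_e).
$$

By duality of the operator and nuclear norms, it suffices to show that $\|\mathbf R_\phi\|\le\tau$ for all $\phi$. If $N\pi<16L$, then $\|\mathbf R_\phi\|\le2\sqrt{nm}\le N\le\tau$. We may therefore assume $N\pi\ge16L$, so that $\theta=\sqrt{L/(N\pi)}$.

*Observed residuals.* We have $\exp(x-x^2)\le1+x$ for $|x|\le1/2$. For symmetric $\mathbf M$ and $\mathbf X$ with $\|\mathbf X\|\le1/2$, the Golden–Thompson inequality therefore gives

$$
\operatorname{tr}\exp(\mathbf M+\mathbf X-\mathbf X^2)\le\operatorname{tr}\{\exp(\mathbf M)\exp(\mathbf X-\mathbf X^2)\}\le\operatorname{tr}\{\exp(\mathbf M)(\mathbf I+\mathbf X)\}.
$$

Apply this with $\mathbf X=s_\phi\mathbf D_e$, noting that $|s_\phi|\le2\theta\le1/2$. An update increases $\Psi=\sum_\phi\operatorname{tr}\exp(\mathbf M_\phi)$ by at most $2\theta G_e(\hat z_e)(a_e-\hat z_e)$, which is nonpositive by (2). Thus $\Psi\le N|\Phi|$ throughout, and $\lambda_{\max}(\mathbf M_\phi)\le L$. This last bound survives an increase of $\Psi$ by one at each cell, so $O(k\log N)$ bits of numerical precision suffice.

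Let $d_{\max}$ be the largest number of observed ratings in a row or column. At the end of the pass,

$$
\mathbf M_\phi\succeq\theta\begin{pmatrix}0&\mathbf S_\phi\\ \mathbf S_\phi^{\mathsf T}&0\end{pmatrix}-4\theta^2d_{\max}\mathbf I .
$$

By Chernoff's bound, $d_{\max}\le2N\pi$ except with probability $N\exp(-N\pi/3)\le N^{-2}$. In that case, for all $\phi$,

$$
\|\mathbf S_\phi\|\le L/\theta+4\theta d_{\max}\le9\sqrt{N\pi L}.
$$

*All residuals.* We use the matrix Freedman inequality (Tropp, 2011, Corollary 1.3). Suppose that an $n\times m$ matrix martingale starts at zero, has increments of norm at most $R$, and has row and column predictable variations of norm at most $\sigma^2$. Then its norm exceeds $x$ with probability at most $N\exp\{-x^2/(2\sigma^2+2Rx/3)\}$.

Both $\hat z_e$ and $\phi_e$ are determined before $(\delta_e,a_e)$ is read. Hence $\mathbf S_\phi-\pi\mathbf R_\phi$, revealed cell by cell, is a martingale. Each increment has a single nonzero entry, of magnitude at most $4$ and conditional variance at most $4\pi$. Take $R=4$, $\sigma^2=4N\pi$ and $x=4\sqrt{N\pi L}\le N\pi$. The failure probability, summed over $\phi$, is at most $|\Phi|N\exp(-L)=N^{-2}$.

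When both bounds hold, $\pi\|\mathbf R_\phi\|\le13\sqrt{N\pi L}=\pi\tau$ for all $\phi$. ∎

### 5.3 Proof of Lemma 1

Process the vectors in order while maintaining a linearly independent set $P$, initially empty. Write the next vector as

$$
\mathbf h=\sum_{v\in P}\alpha_v\mathbf h_v+\mathbf h^\perp,
$$

where $\mathbf h^\perp$ is orthogonal to the span of $P$. There are three cases.

- If $\|\mathbf h^\perp\|_2>1/N$, mark $\mathbf h$ and add it to $P$.
- Otherwise, if some $|\alpha_v|>2$, mark $\mathbf h$ and substitute it for $\mathbf h_v$ in $P$.
- Otherwise, put $\mathbf h$ in the group belonging to the current $P$.

Let $\operatorname{vol}(P)$ be the volume of the parallelepiped spanned by $P$, with $\operatorname{vol}(\emptyset)=1$. Each marking more than doubles $(2N)^{|P|}\operatorname{vol}(P)$: an addition multiplies it by $2N\|\mathbf h^\perp\|_2$, and a substitution by at least $|\alpha_v|$. In particular $P$ stays independent, so $|P|\le k$. The quantity starts at $1$ and never exceeds $(2N^2)^k$. There are thus at most $\ell$ markings and at most $\ell+1$ groups. ∎

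### 5.4 Proof of Lemma 2

Put $\Delta_e=\hat z_e-h_e$ and $b=48\cdot96\,\ell\mu$. We delete rows and columns in three steps.

1. Delete the rows with $\sum_{i\in J}|\Delta_{u,i}|>96\mu|J|$. There are at most $|V|/48$ of them. Apply Lemma 1 to the remaining rows of $\mathbf H$, and let $A$ be the marked set.
2. Delete the columns with $\sum_{u\in V}|\Delta_{u,i}|>96\mu|V|$, and those with $\sum_{v\in A}|\Delta_{v,i}|>b$. Each rule deletes at most $|J|/48$ columns, the second because $\sum_{A\times J}|\Delta_e|\le96\ell\mu|J|$. Apply Lemma 1 to the remaining columns of $\mathbf H$, viewed as vectors in $\mathbb R^V$, and let $A'$ be the marked set.
3. Delete the rows with $\sum_{j\in A'}|\Delta_{u,j}|>b$. There are at most $|V|/48$ of them, because $\sum_{V\times A'}|\Delta_e|\le96\ell\mu|V|$. Finally delete $A$ and $A'$.

Since $\ell\le\min(|V|,|J|)/48$, at most a fraction $1/16$ of the rows and of the columns is deleted. Partition the remainder into products of a row group and a column group. For such a product, Lemma 1 supplies $P\subseteq A$ and $Q\subseteq A'$ that precede its cells and satisfy the hypotheses of Proposition 1 with $\eta=1/N$.

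The first two sums in that proposition are at most $b$. The third is at most $kb$, because every column of $Q$ passed both rules in step 2. Therefore

$$
|f_e^{P,Q}-h_e|\le(6+8k)b+(4k+1)/N\le15kb\le K\mu .\qquad∎
$$

### 5.5 Proof of Lemma 3

Put $d_e=h_e-f_e^{P,Q}$ and $c_e=t\,\phi_e^{P,Q,t}(\hat z_e)-d_e$. The matrix $(d_e)_{e\in B}$ has rank at most $2k$ and entries bounded by $t/2$. Its nuclear norm is therefore at most $t\sqrt{k|B|/2}$.

Apply (3) twice: to the test $\phi^{P,Q,t}$ with $w_e=t$, and to the constant test with $w_e=d_e$. This gives

$$
\sum_{e\in B}\omega_ec_e(\hat z_e-z_e)\le\big(1+\sqrt{k/2}\big)t\tau\sqrt{|B|}\le2\sqrt k\,t\tau\sqrt{|B|}. \tag{4}
$$

Since $\hat z_e-f_e^{P,Q}=\Delta_e+d_e$, the number $c_e$ is the projection of $\Delta_e$ onto $[-t-d_e,\,t-d_e]$. This interval contains $[-t/2,t/2]$. Hence

$$
c_e^2\le c_e\Delta_e,\qquad c_e\Delta_e\ge|\Delta_e|\min\{|\Delta_e|,t/2\}.
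$$

The first of these inequalities implies

$$
c_e(\hat z_e-z_e)=c_e\Delta_e+c_e(h_e-z_e)\ge\tfrac12c_e\Delta_e-\tfrac12(h_e-z_e)^2 .
$$

Substitute this in (4), then use the second inequality and $\omega_e\le1$. ∎

### 5.6 Proof of Theorem 1

Work on $\mathcal G$ and fix $B$ with $\omega_B>0$. Among all blocks contained in $B$, choose $B^*$ to maximize

$$
\frac{1}{\sqrt{|B^*|}}\sum_{e\in B^*}|\hat z_e-z_e| .
$$

Put $\mu=\mathrm{MAE}(B^*)\le2$ and $\rho=\rho_k(B^*)$. Since $\mathrm{MAE}(B)\sqrt{|B|}\le\mu\sqrt{|B^*|}$, it suffices to prove

$$
\mu\sqrt{|B^*|}\le\frac{8\rho_k(B)\sqrt{|B|}}{\sqrt{\omega_B}}+\frac{Ck^{3/2}\ell^2\tau}{\omega_B}. \tag{5}
$$

The theorem then follows from $\ell\le Ck\log N$ and $L\le Ck\log N$.

Three cases are immediate.

- If $\mu\le8\rho/\sqrt{\omega_B}$, then (5) holds because restricting a rank-$k$ approximation gives $\rho\sqrt{|B^*|}\le\rho_k(B)\sqrt{|B|}$.
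- If $\mu<1/N$, the left side of (5) is at most $1$.
- If a side of $B^*$ is shorter than $48\ell$, the left side is at most $2\sqrt{48\ell N}\le C\sqrt\ell\,\tau$.

Assume that none of these cases holds. Let $\mathbf H$ be the rank-$k$ truncated singular value decomposition of $\mathbf Z$ on $B^*$, and put $\Delta_e=\hat z_e-h_e$. Then $\sum_{B^*}|h_e-z_e|\le\rho|B^*|\le\mu|B^*|/8$, so Lemma 2 applies to $B^*$. Let $U$ be the set of cells that it retains. Choose $t\in\mathcal T$ with $2K\mu\le t\le4K\mu$, which is possible since $1/N\le\mu\le2$.

*At least half of the error is retained.* The deleted rows form a block with at most $|B^*|/16$ cells. By the choice of $B^*$, the total absolute error on that block is at most

$$
\mu\sqrt{|B^*|}\cdot\sqrt{|B^*|/16}=\mu|B^*|/4 .
$$

The same holds for the deleted columns. Hence $\sum_U|\hat z_e-z_e|\ge\mu|B^*|/2$, and so $\sum_U|\Delta_e|\ge3\mu|B^*|/8$.

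Since $t/2\ge\mu/8$, every $x\ge0$ satisfies $x\le\mu/8+(8/\mu)\,x\min\{x,t/2\}$. Summing this over $U$ with $x=|\Delta_e|$ gives

$$
\sum_{e\in U}|\Delta_e|\min\{|\Delta_e|,t/2\}\ge\frac{\mu^2|B^*|}{32}. \tag{6}
$$

*The retained error is small.* Apply Lemma 3 to each block in the partition of $U$. By the Cauchy–Schwarz inequality, the square roots of their sizes sum to at most $(\ell+1)\sqrt{|B^*|}$. With (6) and $t\le4K\mu$, this yields

$$
\frac{\omega_B\mu^2|B^*|}{32}\le\rho^2|B^*|+16\sqrt k\,K(\ell+1)\,\tau\mu\sqrt{|B^*|}.
$$

Since $\rho^2\le\omega_B\mu^2/64$, we obtain

$$
\mu\sqrt{|B^*|}\le1024\sqrt k\,K(\ell+1)\,\tau/\omega_B .
$$

This proves (5). The argument is deterministic on $\mathcal G$, so it holds for all blocks simultaneously. ∎

### 5.7 Proof of Theorem 2

For real $p,h,z$,

$$
(p-z)^2-(h-z)^2=2(p-h)(p-z)-(p-h)^2 . \tag{7}
$$

Take $p=\hat z_e$, drop the last term, multiply by $\omega_e$ and sum over $B$. By (3) with the test $\phi_e(p)=p$ and $w_e=1$,

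$$
\sum_{e\in B}\omega_e\hat z_e(\hat z_e-z_e)\le\tau\sqrt{|B|}.
$$

By (3) with the constant test and $\mathbf W=\mathbf H$,

$$
\Big|\sum_{e\in B}\omega_eh_e(\hat z_e-z_e)\Big|\le\tau\|\mathbf H\|_* .
$$

These give the first claim. For the second, take the rank-$r$ truncated singular value decomposition, which has $\|\mathbf H\|_*\le\sqrt{r|B|}$. ∎

### 5.8 Proof of Theorem 3

(a) It suffices to consider $r\le N$. For a block $B=V\times J$, put $s=|V|+|J|$. Form all products of a $|V|\times r$ matrix and an $r\times|J|$ matrix whose entries are multiples of $N^{-5}$ in $[-N,N]$, and clip each product entrywise. Call the resulting set $\mathcal H_{B,r}$. It has at most $(3N^6)^{rs}$ members. Rounding the factors of the truncated singular value decomposition shows that one member has mean squared distance at most $\rho_r(B)^2+4/N$ from $\mathbf Z$ on $B$.

Index the triples $(B,r,\mathbf H)$ with $\mathbf H\in\mathcal H_{B,r}$ by $j$. At most $N^s$ blocks have a given $s$, so the initial weights $\lambda_j=N^{-Crs}$ sum to at most one when $C$ is large enough.

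Visit the cells in order, starting from $W_j=\lambda_j$. Predict $\hat z_e$ as the $W_j$-weighted average of $h_e$ over the triples whose block contains $e$. Then multiply each of these weights by $1+\delta_eX_e$, where

$$
X_e=(h_e-\hat z_e)(a_e-\hat z_e)/16\in[-1/4,1/4].
$$

The weights stay positive and their sum is unchanged. Hence $W_j\le1$ throughout.

Put $q_e=(\hat z_e-z_e)^2-(h_e-z_e)^2$. From $(1+X_e)^{-1}\le1-X_e+2X_e^2$, the bound $2X_e^2\le(h_e-\hat z_e)^2/32$ and identity (7),

$$
\mathbb E\big[(1+\delta_eX_e)^{-1}\mid\text{earlier cells}\big]\le1-\pi q_e/32\le\exp(-\pi q_e/32).
$$

Thus $U_j=(\lambda_j/W_j)\exp(\pi\sum_{e\in B}q_e/32)$, with $W_j$ the final weight, has expectation at most one. By Markov's inequality, $\sum_j\lambda_jU_j\le N^2$ with probability at least $1-N^{-2}$. On that event,

$$
\pi\sum_{e\in B}q_e\le64\log(N/\lambda_j)\quad\text{for all }j .
$$

This proves (a), since the rounding term $4/N$ is at most $4s/|B|$.

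(b) By symmetry, let $|V|\le|J|$. Split $V$ into $r$ groups of size at most $2|V|/r$, and put $\lambda=\frac14\min\{1,\sqrt{r/(\pi|V|)}\}$. For each group and each column in $J$, give the corresponding cells a common score $\pm\lambda$, with independent uniform signs. Set all other scores to zero and let the ratings take values $\pm1$. Then $\rho_r(B)=0$.

Changing one sign changes the law of the data by a Kullback–Leibler divergence of at most

$$
\frac{2\pi|V|}{r}\,\lambda\log\frac{1+\lambda}{1-\lambda}\le\frac{8\pi|V|\lambda^2}{r}\le\frac12 .
$$

By Pinsker's inequality, the total variation distance is at most $1/2$. Since $|p-\lambda|+|p+\lambda|\ge2\lambda$ for every $p$, each cell of $B$ has Bayes absolute error at least $\lambda/2$. Some choice of signs therefore has $\mathbb E\,\mathrm{MAE}(B)\ge\lambda/2$. ∎

### 5.9 Proof of Theorem 4

Suppose that such an estimator exists. Its bound extends to larger rank-one blocks by averaging over their sub-blocks. If $\kappa\le1/2$, we may therefore raise $\kappa$ slightly above $1/2$. After decreasing $\varepsilon$, we may assume that $0<\varepsilon<\kappa-1/2$ and that

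$$
\mathbb E\,\mathrm{MAE}(B)\le n^{1/2-\kappa-2\varepsilon} \tag{8}
$$

whenever $\rho_1(B)=0$ and both sides of $B$ are at least $n^\kappa$.

Given a graph on $n'$ vertices, let $n$ be the largest power of two with $2n\le n'$. Take an $n\times n$ off-diagonal block of its adjacency matrix. The entries are independent fair bits, except that they equal one on $S\times T$. Under the null, $S=T=\emptyset$. Under the alternative, each index belongs to $S$ or to $T$, respectively, independently with probability $\gamma\asymp n^{-1/2-\varepsilon}$. Continuous variables below are sampled to polynomially many bits.

*Gaussianization.* Let $\nu=1/\log n$, and let $\varphi$ be the standard normal density. Replace each one by a draw from $\mathcal N(\nu,1)$. Replace each zero by a draw from the density proportional to $(2\varphi(x)-\varphi(x-\nu))_+$, using rejection sampling from $\varphi$. The expression in parentheses is negative only for $x>(\log2)/\nu$, so its negative part has mass smaller than every power of $1/n$. Up to total variation $o(1)$, the result is a matrix $\mathbf X$ equal to $\nu\mathbf 1_S\mathbf 1_T^{\mathsf T}$ plus standard Gaussian noise.

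*Rotation.* Choose a power of two $q$ with $2n^\kappa\le\gamma nq<4n^\kappa$. Then $q\asymp n^{\kappa-1/2+\varepsilon}=o(n)$ and $\gamma q\asymp n^{\kappa-1}$. Divide $[n]$ into groups of size $q$. Let $\mathbf O$ be block diagonal, with a normalized Hadamard matrix on each group. With an independent standard Gaussian matrix $\mathbf G$, put

$$
\mathbf X^\pm=\frac{\mathbf O\mathbf X\mathbf O^{\mathsf T}\pm\mathbf G}{\sqrt2},\qquad
\boldsymbol\Theta=\frac{\nu}{\sqrt2}(\mathbf O\mathbf 1_S)(\mathbf O\mathbf 1_T)^{\mathsf T}.
$$

Given $(S,T)$, the matrices $\mathbf X^+$ and $\mathbf X^-$ are independent, and each equals $\boldsymbol\Theta$ plus standard Gaussian noise.

Under the alternative, the following hold for $S$, and likewise for $T$, with probability tending to one.

- The number of groups meeting $S$ and the number meeting it exactly once are both $(1+o(1))\gamma n$, by binomial concentration.
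- No group contains $j$ or more elements of $S$, for a fixed integer $j>1/(1-\kappa)$, because $n(\gamma q)^j\to0$.

Let $B=V\times J$, where $V$ and $J$ are the unions of the groups meeting $S$ and $T$. Both sides of $B$ lie in $[n^\kappa,5n^\kappa]$. The matrix $\boldsymbol\Theta$ vanishes outside $B$, has entries $O(\nu/q)$, and equals $\pm\nu/(\sqrt2q)$ on a fraction $1-o(1)$ of $B$.

*Ratings.* Draw independent $a_e\in\{\pm1\}$ with conditional mean $\operatorname{clip}(\nu X_e^+)$, and reveal each with probability $\pi$. Given $(S,T)$, clipping changes each mean by less than every power of $1/n$. Up to total variation $o(1)$, these data follow our model with $\mathbf Z=\nu\boldsymbol\Theta$, which has rank at most one. Run the estimator on them.

*Test.* Given $(S,T)$ and $\widehat{\mathbf Z}$, the statistic $\langle\operatorname{sign}\widehat{\mathbf Z},\mathbf X^-\rangle$ is normal with mean $\langle\operatorname{sign}\widehat{\mathbf Z},\boldsymbol\Theta\rangle$ and variance at most $n^2$. The mean is zero under the null.

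Under the alternative, (8) and Markov's inequality give $\mathrm{MAE}(B)=o(\nu^2/q)$ with probability tending to one. Since $z\operatorname{sign}(\hat z)\ge|z|-2|\hat z-z|$, the mean is then at least

$$
\frac{\nu|B|}{2q}=n^{1/2+\kappa-\varepsilon-o(1)}\gg n\log n .
$$

Thresholding the statistic at $n\log n$ therefore detects the clique with error tending to zero. This contradicts the hypothesis. ∎
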